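# Polynomial-Time (1−1/e−ε)-Approximation of Homologous Triangle Influence Maximization under the IC and LT Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Homologous triangle influence maximization* (HΔIM) asks for $k$ seeds that maximize the expected weight of the triangles whose three nodes are reached from one common seed. Hu, Zheng, and Lian approximate it within $1-1/e-\epsilon$ by sampling intersections of reverse reachable sets. Their sample bound is proportional to $\Omega(G)/\mathrm{OPT}$, the total triangle weight over the optimum, which can be exponential in the number $n$ of nodes. We replace their samples by weighted ones, which are costlier to generate, and reduce this factor to at most $\min\{\Omega(G)/\mathrm{OPT},\,n/k\}$. This yields a randomized $(1-1/e-\epsilon)$-approximation in polynomial time for arbitrary edge probabilities and nonnegative triangle weights. With unit-cost arithmetic, $m\ge n$ edges, and failure probability $\delta$, the expected time is $O(n^4\epsilon^{-2}\log(n/\delta))$ under the *linear threshold* (LT) model and $O(n^5m^2\epsilon^{-2}\log(n/\delta))$ under the *independent cascade* (IC) model. Assuming the combinatorial 4-clique conjecture, the exponent 4 is optimal among combinatorial algorithms for budgets $k\le n^{1-\gamma}$, for every fixed $\gamma>0$.

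## 1 INTRODUCTION

Influence maximization (IM) [13] selects seed users so that a cascade reaches many nodes. Hu, Zheng, and Lian [9] proposed counting influenced triangles instead, as a measure of how stable the influenced network is. That objective is not submodular, so their framework relies on a submodular lower bound, HΔIM, which counts a triangle only when a single seed reaches all of it.

They solve HΔIM by *reverse influence sampling* (RIS) [3]. A sample is the *reverse reachable intersection* (RRI) set of a random triangle, that is, the set of nodes that reach all three of its corners. Their main theorem [9, Theorem 2] bounds the expected number of samples for a $(1-1/e-\epsilon)$-approximation by

$$O\!\left(\frac{k\log n+\log(1/\delta)}{\epsilon^2}\cdot\frac{\Omega(G)}{\mathrm{OPT}}\right).\tag{1}$$

In conventional IM the corresponding last factor is at most $n/k$, because seeds influence themselves. In HΔIM it is unbounded.

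### 1.1 Motivating Examples

**Empty Intersections.** Let $Z/\Omega(G)$ be the probability that a sampled RRI set is nonempty. On the datasets of [9, Table 5], between 72.1% and 99.2% of the samples are empty. Thus (1) contains a factor $\Omega(G)/Z$, between about 3.6 and 125 on these datasets, that is spent on samples no seed can cover.

**Exponentially Rare Triangles.** Take one triangle of weight 1 whose own edges have probability 0. Join a node $s$ to its corners by three otherwise disjoint paths of length $\ell\ge2$, with probability $1/2$ on each edge. Under both IC and LT, $\mathrm{OPT}=Z=2^{-(n-1)}$, so (1) is exponential.

The algorithm of [9] also has a polynomial cap on its sample size, but the cap does not preserve the guarantee here. With overwhelming probability all samples below the cap are empty, and they carry no information about $s$.

### 1.2 Challenges and Our Contributions

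A nonempty RRI set is a rare event involving three dependent reverse searches. Feng, Fu, and Guo [6] recently showed how to approximate the probability of one rare connection under IC. We need three connections with a common source, under LT as well, and accuracy for all seed sets at once.

To obtain time near $n^4$ under LT, we share sampled paths among all triangles. The main step (Lemma 8) shows that the resulting correlation costs only a constant factor in the second moment, even though the proposals built from these paths may overcount $Z$ by a factor of order $n^2$.

Our contributions are as follows.

- **Sample size.** Under IC and LT, the guarantee $1-1/e-\epsilon$ is attained with an expected number
$$O\!\left(\frac{k\log(en/k)+\log(1/\delta)}{\epsilon^2}\cdot\frac{Z}{\mathrm{OPT}}\right)\tag{2}$$
of weighted RRI sets, where $Z/\mathrm{OPT}\le\min\{\Omega(G)/\mathrm{OPT},\,n/k\}$ (Theorem 2).
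- **Running time.** The expected number of arithmetic operations, including sample generation, is polynomial in both models. The bounds do not depend on the budget, the probabilities, or the weights. We know of no earlier polynomial-time algorithm with this guarantee for HΔIM.
- **Conditional optimality.** Under LT the time is $O(n^4\epsilon^{-2}\log(n/\delta))$. For $k\le n^{1-\gamma}$, a combinatorial algorithm with a smaller exponent and any positive approximation ratio would refute the combinatorial 4-clique conjecture (Theorem 1).

These are worst-case results. One weighted sample costs much more than one plain RRI set, the constants are large, and we claim no practical speedup.

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n\ge3$ nodes and edge probabilities $p$, and let $m=\max\{|E|,n\}$. Every triple $t$ of pairwise adjacent nodes is a *triangle* and has a weight $\omega_t\ge0$. Put $\Omega(G)=\sum_t\omega_t$.

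*2.1.1 Diffusion Models.* We use the live-edge form of both models [13]. Under IC, each edge $(a,b)$ is live independently with probability $p(a,b)$. Under LT, $\sum_ap(a,b)\le1$, and each node $b$ independently chooses at most one *parent*. It chooses $a$ with probability $p(a,b)$, which makes $(a,b)$ live. The live edges form a *graph instance* $g$.

*2.1.2 RR and RRI Sets.* The set $RR_u$ consists of the nodes that reach $u$ in $g$, including $u$. For $t=\{u,v,w\}$, let $RRI_t=RR_u\cap RR_v\cap RR_w$. For nonempty $A\subseteq V$ define

$$\mu(A)=\sum_t\omega_t\Pr[RRI_t=A],\qquad Z=\sum_{A\neq\emptyset}\mu(A).$$

*2.1.3 Computational Model and Tools.* As in [6], arithmetic operations, comparisons, integer parts, and uniform random draws have unit cost. After linear preprocessing, an alias table [20] samples from a finite distribution in constant time. We use four known results.

- Greedy selection is a $(1-1/e)$-approximation for weighted Max-Coverage [14].
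- (Bernstein.) The mean of $M$ independent copies of a variable in $[0,L]$ with variance at most $v$ deviates from its expectation by more than $d$ with probability at most $2\exp(-Md^2/(2v+2Ld/3))$.
- (Harris [8].) Increasing events of independent Bernoulli variables are nonnegatively correlated.
- ([6, Theorem 1].) Under IC, the probability that one given node reaches another can be estimated within relative error $1/2$, with success probability $3/4$, in $\tilde O(nm)$ time.

If an estimator is accurate with probability $3/4$, the median of $\lceil8\ln(1/\beta)\rceil$ independent copies is accurate with probability at least $1-\beta$.

### 2.2 Problem Statement

**Problem Statement 1.** (HΔIM [9].) *Find a set $S$ of $k$ nodes that maximizes*

$$\Gamma(S)=\sum_t\omega_t\Pr[S\cap RRI_t\ne\emptyset]=\sum_{A:\,A\cap S\neq\emptyset}\mu(A).$$

We write $S^o$ for an optimal set and $\mathrm{OPT}=\Gamma(S^o)$.

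**Lemma 1.** *$\mathrm{OPT}\le Z\le\min\{\Omega(G),\,(n/k)\mathrm{OPT}\}$.*

*Proof.* The definitions give $\mathrm{OPT}\le Z\le\Omega(G)$. A uniformly random $k$-set meets any fixed nonempty set with probability at least $k/n$, so its expected value under $\Gamma$ is at least $kZ/n$. □

The next theorem limits how fast HΔIM can be solved.

**Theorem 1.** *Suppose that HΔIM with budget $k$ and unit triangle weights, under either IC or LT, can be approximated within some positive ratio in time $T(n)$. Then a 4-clique in an $\ell$-node graph can be detected in time $O(T(7\ell)+k\ell^3)$, with the same success probability.*

*Proof.* For each node $a$ of the given graph $H$, create a node $s_a$ and nodes $a_i',a_i$ for $i=1,2,3$. Add the edges $(a_i',a_i)$ with probability 1. For every ordered pair $a,b$ of adjacent nodes, add $(s_a,b_i')$ with probability $1/\ell$, and add $(a_i,b_j)$ with probability 0 for all $i\ne j$. This network is valid in both models.

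Its triangles are exactly the triples $\{b_1,c_2,d_3\}$ such that $b,c,d$ form a triangle of $H$. The RRI set of such a triple can contain only nodes $s_a$. It contains $s_a$ with positive probability exactly when $a$ is adjacent to $b$, $c$, and $d$.

Thus $\Gamma(S)>0$ if and only if $S$ contains some $s_a$ with $a$ in a 4-clique. Run the approximation algorithm, and test each of its at most $k$ candidates in $O(\ell^3)$ time. □

The combinatorial 4-clique conjecture (see [1, Conjecture 2]) states that no combinatorial algorithm detects 4-cliques in time $O(\ell^{4-\gamma})$ for a fixed $\gamma>0$. "Combinatorial" is the customary informal term for methods that avoid fast matrix multiplication, as ours do. We make no optimality claim for other algorithms.

Under IC, the ratio $1-1/e$ cannot be improved by a constant in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given a Max-Coverage instance, represent each element by a unit-weight triangle with zero-probability edges. Join each set to the corners of its elements with probability 1, and give all other triangles weight 0. Then $\Gamma$ is the coverage function, and Feige's hardness result [5] applies.

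## 3 ALGORITHMIC FRAMEWORK

We assume $Z>0$ until Section 4.5.

### 3.1 Weighted RIS Framework

**Definition 1.** (Weighted RRI Set.) *A weighted RRI set is a random pair $(X,R)$ with $X\ge0$ and $R\subseteq V$, where $R\neq\emptyset$ whenever $X>0$. It is $K$-efficient if, for every nonempty $A$,*

$$\mathbb E[X\mathbf 1_{R=A}]=\mu(A),\qquad \mathbb E[X^2\mathbf 1_{R=A}]\le KZ\mu(A).\tag{3}$$

A plain RRI set, given weight $\Omega(G)$ when it is nonempty, has $K=\Omega(G)/Z$. Section 4 constructs samplers for which $K$ is an absolute constant. Algorithm 1 turns any such sampler into a seed set by sample doubling, as in [18, 19].

**Algorithm 1: Weighted RIS**

*Input:* a $K$-efficient sampler with $K$ an integer, a budget $k$, $0<\epsilon<1-1/e$, and $0<\delta\le1/2$.

1. Set $\eta=\epsilon/3$, $i_{\max}=\lceil\log_2(24n/k)\rceil$, and $B=\ln\big(4n(i_{\max}+1)\binom nk/\delta\big)$.
2. Let $\hat Z$ be the median of $\lceil8\ln(2n/\delta)\rceil$ averages, each of $16K$ sample weights.
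3. For $i=0,\dots,i_{\max}$:
   - Draw $M_i=\lceil4KB2^i/\eta^2\rceil$ fresh samples, and replace each weight $X$ by $\min\{X,2K\hat Z/\eta\}$.
   - Let $\hat\Gamma_i(S)$ be the total weight of the samples that meet $S$, divided by $M_i$.
   - Select $k$ nodes $S_i$ greedily for $\hat\Gamma_i$. If $\hat\Gamma_i(S_i)\ge4\hat Z/2^i$, return $S_i$.
4. Return $S_{i_{\max}}$.

### 3.2 Theoretical Foundation

**Lemma 2.** *With probability at least $1-\delta/n$, Algorithm 1 returns a $(1-1/e-\epsilon)$-approximation. For constant $K$, its expected number of samples is bounded by (2), and it never draws more than $O(Bn/(k\epsilon^2))=O(n\epsilon^{-2}\log(n/\delta))$ samples.*

*Proof.* Summing (3) gives $\mathbb EX=Z$ and $\mathbb EX^2\le KZ^2$. By Chebyshev's inequality and the median bound, $Z/2\le\hat Z\le3Z/2$ except with probability $\delta/(2n)$. Fix such a $\hat Z$.

The truncation level $L=2K\hat Z/\eta$ lies in $[KZ/\eta,3KZ/\eta]$. Since $X-\min\{X,L\}\le X^2/L$, the mean $\Gamma'(S)=\mathbb E\hat\Gamma_i(S)$ satisfies

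$$(1-\eta)\Gamma(S)\le\Gamma'(S)\le\Gamma(S).$$

Put $\theta_i=2\hat Z/2^i$ and $U_i=\max\{\theta_i,\mathrm{OPT}\}$. For a fixed $k$-set $S$, each sample's contribution has variance at most $KZ\cdot\mathrm{OPT}$. Bernstein's inequality gives

$$\Pr\big[|\hat\Gamma_i(S)-\Gamma'(S)|>\eta U_i\big]\le2\exp\!\left(-\frac{M_i\eta^2U_i}{4KZ}\right)\le2e^{-B}.$$

Except with probability $\delta/(2n)$, no such deviation occurs for any $i$ and $S$. Assume this from now on.

If $\theta_i>\mathrm{OPT}$, then $\hat\Gamma_i(S_i)\le(1+\eta)\theta_i<2\theta_i$, and the test fails. Hence $U_i=\mathrm{OPT}$ whenever the test succeeds. In every round with $U_i=\mathrm{OPT}$,

$$\hat\Gamma_i(S_i)\ge(1-1/e)\hat\Gamma_i(S^o)\ge(1-1/e)(1-2\eta)\mathrm{OPT}\ge\mathrm{OPT}/4,$$

and $\Gamma(S_i)\ge\hat\Gamma_i(S_i)-\eta\,\mathrm{OPT}\ge(1-1/e-\epsilon)\mathrm{OPT}$.

Once $2^i\ge24Z/\mathrm{OPT}$, we have $\theta_i\le\mathrm{OPT}/8$, so the test succeeds. By Lemma 1 this happens no later than round $i_{\max}$. The algorithm has then drawn $O(BZ/(\epsilon^2\mathrm{OPT}))$ samples.

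In every case it draws $O(Bn/(k\epsilon^2))$ samples, so the failure event adds only $O(B/\epsilon^2)$ to the expectation. Finally, $B=O(k\log(en/k)+\log(1/\delta))$, because $k\ln(en/k)\ge\ln(en)$. □

Both samplers use particle splitting [11] in the following form.

**Definition 2.** (Splitting Process.) *Take a finite rooted tree of states with a nonnegative rate on each edge. Start with one particle at the root. A particle whose outgoing rates sum to $\Lambda$ has $\lfloor\Lambda\rfloor$ or $\lceil\Lambda\rceil$ children, with mean $\Lambda$. Each child independently takes a child state with probability proportional to its rate. Different particles reproduce independently.*

Let $o$ be the root and $C_s$ the number of particles in state $s$. Let $\lambda(r,s)$ be the product of the rates from $r$ down to $s$. Thus $\lambda(s,s)=1$, and we set $\lambda(r,s)=0$ if $r$ is not an ancestor of $s$. A state counts as its own ancestor.

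**Lemma 3.** *We have $\mathbb EC_s=\lambda(o,s)$ and*

$$\mathbb E[C_sC_{s'}]\le\lambda(o,s)\sum_{r\text{ ancestor of }s}\lambda(r,s').$$

*Proof.* The first identity follows by induction. For the second, classify ordered pairs of particles in states $s,s'$ by the state $r$ of their last common ancestor particle.

If $r\in\{s,s'\}$, the expected number of pairs is $\lambda(o,r)\lambda(r,s)\lambda(r,s')$. Otherwise the pair descends from two distinct children of that particle. The number $Y$ of children satisfies $\mathbb E[Y(Y-1)]\le\Lambda^2$, so the same expression is an upper bound. Sum over $r$ and use $\lambda(o,r)\lambda(r,s)=\lambda(o,s)$. □

## 4 ALGORITHM DETAILS

Sections 4.1–4.3 treat LT, and Section 4.4 treats IC.

### 4.1 Routes and Witnesses

Let $q(z,z')=p(z',z)$ be the probability that $z$ chooses $z'$ as its parent. A *route* $P:a\to b$ is a sequence of distinct nodes from $a$ to $b$, possibly a single node. It is *live* if each non-final node chooses the next one. This has probability $q(P)$, the product of $q$ over its steps.

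At most one route from $a$ to $b$ is live, so

$$\tau(a,b):=\Pr[b\in RR_a]=\sum_{P:a\to b}q(P).$$

For a nonempty set $A$, let $\zeta(A)=\Pr[\bigcap_{a\in A}RR_a\ne\emptyset]$. Enlarging $A$ cannot increase $\zeta(A)$, and $Z=\sum_t\omega_t\zeta(t)$.

**Lemma 4.** *(a) $\tau(a,z)\tau(z,b)\le\tau(a,b)$. (b) If $z\in A$, then $\tau(a,z)\zeta(A)\le\zeta(A\cup\{a\})$.*

*Proof.* Fix a set $U\ni z$. The event that $RR_a$ meets $U$ depends only on the choices of nodes outside $U$, and it has probability at least $\tau(a,z)$.

For (a), condition on a particular route from $z$ to $b$ being live, and let $U$ be its node set. If $RR_a$ meets $U$, it contains $b$. Sum over the routes.

For (b), reveal $U=\bigcup_{c\in A}RR_c$ and the choices of its nodes. This reveals nothing about choices outside $U$. Suppose the sets $RR_c$ share a node $y$, and let $y^*$ be the end of the longest live route from $y$. Every $d\in U$ lies on a common live route with $y$, so $y\in RR_d$ or $d\in RR_y$. In either case $y^*\in RR_d$. Hence $y^*\in RR_a$ whenever $RR_a$ meets $U$. □

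We refer to an application of (b) as *attaching $a$ to $z$*.

**Definition 3.** (Witness.) *A witness for a sequence $(u,v,w)$ of nodes, not necessarily distinct, is a tuple $F$ of routes*

$$P_1:u\to x,\quad P_2:v\to x,\quad P_3:x\to y,\quad P_4:w\to y$$

*in which no node is non-final in two routes. It is live if all four routes are live.*

A witness is live with probability $q(F)=\prod_jq(P_j)$, and then $y\in RR_u\cap RR_v\cap RR_w$.

**Lemma 5.** *In a graph instance, a sequence $(u,v,w)$ has at most 36 live witnesses, and they can be listed in $O(n)$ time. In particular, its witnesses satisfy*

$$\sum_Fq(F)\le36\,\zeta(\{u,v,w\}).\tag{4}$$

*If $RRI_t\ne\emptyset$, then some ordering of $t$ has a live witness.*

*Proof.* Consider the parent pointers on $RR_u\cup RR_v\cup RR_w$. There are at most as many pointers as nodes, and every node except possibly $u,v,w$ receives one. So at most three nodes receive two or more. Call these nodes, together with $u,v,w$, *junctions*.

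In a live witness, $x$ is a junction: either $P_1$ or $P_2$ is a single node, or their last steps come from different nodes. The same argument for $P_3,P_4$ shows that $y$ is a junction. The pair $(x,y)$ determines the live routes, so there are at most 36 candidates, each checkable in $O(n)$ time. Taking expectations gives (4).

For the last claim, choose $y\in RRI_t$ to minimize the total length of the live routes from the three corners to $y$. By minimality, no other node lies on all three routes. Two of these routes coincide from the point where they meet. If two different pairs met before $y$, the later meeting point on their shared route would lie on all three.

So one route, whose start we call $w$, meets the other two only at $y$. Taking $x$ to be the first common node of the other two gives a witness. □

Let $J_t(g)$ be the number of live witnesses over all six orderings of $t$. It is positive exactly when $RRI_t\ne\emptyset$.

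### 4.2 Route Pools

A table $h$ is a *$c$-guide* if $\tau/c\le h\le c\tau$ entrywise and $h(a,a)=1$ for all $a$.

Given a $c$-guide and an integer $N$, the *pool from $a$* is the following splitting process. The root has one child state, the single-node route $(a)$, with rate $N$. A route $P$ ending at $z$ has a child for each $z'$ with $q(z,z')>0$, with rate

$$q(z,z')\,h(a,z)/h(a,z').$$

The denominator is positive by Lemma 4(a). The child is $P$ extended by $z'$ if $z'\notin P$, and a dead end otherwise. For $P:a\to b$, define its *mass* as $D(P)=C_P\,h(a,b)/N$. Routes of probability zero have mass zero.

For a nonempty prefix $Q$ of a route $P'$, let $z_Q$ be the last node of $Q$, and let $P'\setminus Q$ be the part of $P'$ starting at $z_Q$. For a route $P$ starting at $a$, put

$$q_P(P')=q(P')+\frac cN\sum_{Q\text{ common prefix of }P,P'}\tau(a,z_Q)\,q(P'\setminus Q).\tag{5}$$

The sum is empty if $P'$ has a different start.

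**Lemma 6.** *A pool can be generated in expected time $O(n^2+cnN)$. If pools from different nodes are independent, then all routes $P,P'$ satisfy*

$$\mathbb ED(P)=q(P),\qquad\mathbb E[D(P)D(P')]\le q(P)\,q_P(P').\tag{6}$$

*Moreover, if $P$ starts at $a$, then for every $b$,*

$$\sum_{P':a\to b}q_P(P')\le(1+cn/N)\,\tau(a,b).\tag{7}$$

*Proof.* The rates telescope, so $\lambda(o,P)=Nq(P)/h(a,b)$ for $P:a\to b$. Likewise, $\lambda(Q,P')=q(P'\setminus Q)h(a,z_Q)/h(a,b')$ for a prefix $Q$ of $P':a\to b'$. Lemma 3 and $h\le c\tau$ give (6) for routes with the same start. For different starts, use independence.

In (7), each of the at most $n$ prefixes $Q$ of $P$ contributes at most $(c/N)\tau(a,z_Q)\tau(z_Q,b)$. This is at most $(c/N)\tau(a,b)$ by Lemma 4(a).

The expected number of particles whose route ends at $b$ is $N\tau(a,b)/h(a,b)\le cN$. The same bound holds for dead ends caused by stepping to $b$. Indeed, for distinct routes $P\ni b$ from $a$, the events "$P$ is live and its last node chooses $b$" are disjoint, and each implies $b\in RR_a$.

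The rates depend only on $a,z,z'$, so the alias tables cost $O(n^2)$. Generate the particles depth first, marking the nodes of the current route and storing a pointer from each particle to its predecessor. Each particle then costs $O(1)$. □

Pools can also compute their own guide, if we admit intermediate nodes one at a time in Floyd–Warshall order.

**Lemma 7.** *For $0<\beta\le1/2$, there is an algorithm that outputs a 2-guide on an event $\mathcal E$ of probability at least $1-\beta$. Its running time $T$ satisfies $\mathbb E[T\mathbf 1_{\mathcal E}]=O(n^4\log(n/\beta))$.*

*Proof.* Number the nodes $1,\dots,n$. Let $\tau_i(a,b)$ sum $q(P)$ over the routes $P:a\to b$ whose interior nodes are at most $i$. The row $\tau_i(a,\cdot)$ is the row $\tau(a,\cdot)$ of the LT network $G_{i,a}$ in which only $a,1,\dots,i$ choose parents. The table $h_0=\tau_0$ is known exactly.

For $a\ne b$ and $z=i+1$,

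$$\max\{\tau_i(a,b),\,\tau_i(a,z)\tau_i(z,b)\}\le\tau_{i+1}(a,b)\le\tau_i(a,b)+\tau_i(a,z)\tau_i(z,b).$$

The upper bound follows by splitting routes at $z$. The lower bound follows from monotonicity and Lemma 4(a) in $G_{i+1,a}$. Thus, if $h_i$ is a 2-guide for $\tau_i$, the table $h_i(a,b)+h_i(a,z)h_i(z,b)$, with its diagonal reset to 1, is a 6-guide for $\tau_{i+1}$.

Use row $a$ of this table to grow a pool from $a$ in $G_{i+1,a}$ with $N=96n$. By (6) and (7), the sum $\sum_{P:a\to b}D(P)$ has mean $\tau_{i+1}(a,b)$ and variance at most $\tau_{i+1}(a,b)^2/16$. Its relative error is therefore at most $1/2$ with probability at least $3/4$. Let $h_{i+1}(a,b)$ be the median over $O(\log(n/\beta))$ pools.

Let $\mathcal E$ be the event that every $h_i$ is a 2-guide for $\tau_i$. A union bound over $i,a,b$ gives $\Pr[\mathcal E]\ge1-\beta$. Each of the $n$ stages takes expected time $O(n^3\log(n/\beta))$ when the preceding table is a 2-guide. □

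### 4.3 Generate Weighted RRI Sets under LT

Fix a 2-guide $h$, and take $c=2$ and $N=n$. A *plan* is a tuple $\sigma=(u,v,w,x,y)$, where $(u,v,w)$ is an ordering of a triangle $t$ and $x,y\in V$. Its four *segments* $(a_j,b_j)$ are $(u,x),(v,x),(x,y),(w,y)$. Put

$$W_\sigma=\omega_t\prod_{j=1}^4h(a_j,b_j),\qquad W=\sum_\sigma W_\sigma.$$

Start from $\zeta(\{y\})=1$, attach $x$ and $w$ to $y$, and attach $u$ and $v$ to $x$. This gives $\prod_j\tau(a_j,b_j)\le\zeta(t)$, and hence

$$W\le6\cdot2^4n^2Z=96n^2Z.\tag{8}$$

By Lemma 5, $Z>0$ implies $W>0$.

In $O(n^4)$ time, tabulate $\sum_xh(u,x)h(v,x)h(x,y)$ for all $u,v,y$, and then $\sum_{x,y}W_\sigma$ for all $(u,v,w)$. After this, a plan can be drawn with probability $W_\sigma/W$ in $O(n)$ time: draw $(u,v,w)$ from an alias table, then $y$, then $x$.

**Algorithm 2: Weighted RRI Set under LT**

1. Grow four independent *banks*, each consisting of an independent pool from every node. Let $D_j$ denote the masses in bank $j$.
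2. Given the banks, perform $n^2$ independent trials. Trial $i$ proceeds as follows.
   - Draw a plan $\sigma$ with probability $W_\sigma/W$. Let $\nu_j$ be the number of particles in bank $j$ whose route goes from $a_j$ to $b_j$.
   - Choose one of these particles uniformly for each $j$. If some $\nu_j$ is zero, or the four routes do not form a witness, set $Y_i=0$ and $R_i=\emptyset$.
   - Otherwise, make the witness live, and draw the choices of all remaining nodes to obtain $g$. Set $R_i=RRI_t$ and $Y_i=\dfrac{W}{J_t(g)}\prod_j\dfrac{\nu_j}{n}$.
3. Return $X=n^{-2}\sum_iY_i$ and a set $R=R_i$ chosen with probability proportional to $Y_i$. If $X=0$, take $R=\emptyset$.

Below, $F$ and $F'$ range over the witnesses of all ordered triangles, and $\omega_F$ is the weight of the triangle of $F$. The next lemma controls the correlation between trials. Summing over $x$ and $y$ as in (8) would lose a factor $n^2$, so the proof keeps the disjointness of the routes.

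**Lemma 8.** *For any routes $P_1,\dots,P_4$,*

$$\sum_{F'=(P_1',\dots,P_4')}\omega_{F'}\prod_{j=1}^4q_{P_j}(P_j')\le3^4\cdot216\,Z.$$

*Proof.* By (5), each $q_{P_j}$ is a nonnegative combination, with total coefficient at most $1+n(2/n)=3$, of the function $q$ and the functions

$$f_Q(P')=\tau(a,z_Q)\,q(P'\setminus Q)\,\mathbf 1[Q\text{ is a prefix of }P'].$$

Here $Q$ is a prefix of $P_j$ and $a$ is its first node. Fix one such function for each $j$, and fix an ordering $(u,v,w)$ of a triangle $t$. It suffices to show that the product of the four functions, summed over the witnesses of $(u,v,w)$, is at most $36\zeta(t)$. Summing over the six orderings and over $t$ with weights $\omega_t$ then gives $216Z$.

For $j\in\{1,2,4\}$, let $z_j=z_Q$ if the chosen function is $f_Q$. Otherwise let $z_j$ be the start of the $j$th route. In either case the sum has the common factor

$$\alpha=\tau(u,z_1)\tau(v,z_2)\tau(w,z_4).$$

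From every contributing witness, remove the chosen prefixes. This map is injective, and the non-final nodes of the four routes remain disjoint.

*Case 1: the function for $j=3$ is $q$.* The remaining routes form a witness for $(z_1,z_2,z_4)$. By (4), the sum is at most $36\alpha\,\zeta(\{z_1,z_2,z_4\})$. Attaching $u,v,w$ to $z_1,z_2,z_4$, respectively, bounds this by $36\zeta(t)$.

*Case 2: the function for $j=3$ is $f_Q$.* Now $x$ is fixed as the first node of $Q$. Write $z_3=z_Q$. The remainders of the first two routes contribute at most $\tau(z_1,x)\tau(z_2,x)$. The other two remainders, preceded by two single-node routes at $z_3$, form a witness for $(z_3,z_3,z_4)$. By (4), the sum is at most

$$36\,\alpha\,\tau(z_1,x)\tau(z_2,x)\tau(x,z_3)\,\zeta(\{z_3,z_4\}).$$

Attach $x$ to $z_3$, then $z_1$ and $z_2$ to $x$, and finally $u,v,w$ to $z_1,z_2,z_4$. The bound is again $36\zeta(t)$. □

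**Lemma 9.** *Given a 2-guide and $O(n^4)$ preprocessing, Algorithm 2 is $K$-efficient with $K=150{,}000$ and takes expected time $O(n^3)$.*

*Proof.* The $4n$ pools cost $O(n^2)$ each in expectation, and each trial costs $O(n)$.

For a witness $F$ of a triangle $t$ with $q(F)>0$, let

$$\psi_A(F)=\mathbb E\big[\mathbf 1_{RRI_t=A}/J_t(g)\ \big|\ F\text{ is live}\big].$$

Witnesses with $q(F)=0$ are never selected, and we put $\psi_A(F)=0$ for them. An instance with $RRI_t=A\ne\emptyset$ has exactly $J_t(g)\ge1$ live witnesses. Therefore

$$\sum_F\omega_F\,q(F)\psi_A(F)=\mu(A).\tag{9}$$

Given the banks, a trial selects $F$ with probability $(W_\sigma/W)\prod_jC_{P_j}/\nu_j$, where $C_{P_j}$ is counted in bank $j$. Hence

$$\mathbb E[Y_1\mathbf 1_{R_1=A}\mid\text{banks}]=\sum_F\omega_F\,\psi_A(F)\prod_jD_j(P_j).\tag{10}$$

The banks are independent, so (6), (9), and Step 3 give $\mathbb E[X\mathbf 1_{R=A}]=\mu(A)$.

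Step 3 also gives

$$\mathbb E[X^2\mathbf 1_{R=A}]=\frac1{n^4}\sum_{i,i'}\mathbb E[Y_i\mathbf 1_{R_i=A}Y_{i'}]\le\frac{\mathbb E[Y_1^2\mathbf 1_{R_1=A}]}{n^2}+\mathbb E[Y_1\mathbf 1_{R_1=A}Y_2].$$

For the first term, $Y_1\le W\prod_j\nu_j/n$ and $\nu_j/n=\sum_{P':a_j\to b_j}D_j(P')/h(a_j,b_j)$. By (6) and (7),

$$\mathbb E[D_j(P_j)\,\nu_j/n]\le q(P_j)\,\frac{3\tau(a_j,b_j)}{h(a_j,b_j)}\le6q(P_j).$$

Insert the extra factor $W\prod_j\nu_j/n$ into each summand of (10). By (8) and (9), the first term is at most $6^4W\mu(A)/n^2\le6^4\cdot96\,Z\mu(A)$.

For the second term, the trials are independent given the banks, and $\mathbb E[Y_2\mid\text{banks}]\le\sum_{F'}\omega_{F'}\prod_jD_j(P'_j)$. By (10), (6), Lemma 8, and (9), the term is at most

$$\sum_F\omega_F\,q(F)\psi_A(F)\sum_{F'}\omega_{F'}\prod_jq_{P_j}(P_j')\le3^4\cdot216\,Z\mu(A).$$

The two constants sum to less than $150{,}000$. □

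### 4.4 Generate Weighted RRI Sets under IC

Under IC, many live paths may join two nodes. Following [6], we use depth-first search (DFS) to single out one of them.

Let $\rho(a,b)$ be the probability that $a$ reaches $b$. In this subsection, a 2-guide is a table $h$ with $\rho/2\le h\le2\rho$ and $h(a,a)=1$. By [6] and the median bound, one can be computed with failure probability $\beta$ in $\tilde O(n^3m\log(1/\beta))$ time.

We use recursive DFS with a fixed order of the out-edges. An edge is *tested* if its head is undiscovered when the edge is scanned. A *transcript* $\xi$ is an initial sequence of tests and their outcomes. Given $\xi$, the untested edges keep their independent original laws.

A *plan* $\sigma$ now consists of an ordering $(u,v,w)$ of a triangle $t$, three nodes $r,x,y$, and one of two lists of segments $(a_j,b_j)$:

$$\text{I: }(r,y),(y,x),(x,u),(x,v),(y,w);\qquad\text{II: }(r,x),(x,u),(x,y),(y,v),(y,w).$$

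Put $W_\sigma=\omega_t\prod_{j=1}^5h(a_j,b_j)$ and $W=\sum_\sigma W_\sigma$. If all five connections hold, then $r\in RRI_t$. Harris's inequality therefore gives $\prod_j\rho(a_j,b_j)\le\Pr[RRI_t\ne\emptyset]$, and

$$W\le12\cdot2^5n^3Z=384n^3Z.\tag{11}$$

If $RRI_t\ne\emptyset$ in $g$, define the *canonical plan* of $(t,g)$ as follows. Let $r$ be the smallest node of $RRI_t$, and run DFS from $r$. Name the corners $u,v,w$ in order of discovery. In the DFS tree, let $x$ be the lowest common ancestor of $u,v$, and let $y$ be that of $v,w$. Both lie on the tree path to $v$. Use list I if $y$ is an ancestor of $x$ or equals $x$, and list II otherwise.

The five segments are then tree paths. The path from $x$ to $v$ begins after $u$ is discovered, and the path from $y$ to $w$ begins after $v$ is discovered. So the edges of the segments are tested in the listed order. In particular, $Z>0$ implies $W>0$.

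**The splitting process.** Let $M=n^4$. An intermediate state records $(\sigma,j,z,\xi)$: a plan, a segment index, a current node, and a transcript of DFS from $r$.

- The root has a child $(\sigma,1,r,\emptyset)$ with rate $MW_\sigma/W$ for every plan with $W_\sigma>0$.
- If $z\ne b_j$, each edge $(z,z')$ is *attempted* with rate $p(z,z')h(z',b_j)/h(z,b_j)$. An attempt continues the DFS with fresh randomness until $(z,z')$ is about to be tested, and declares that edge live. The new state is $(\sigma,j,z',\xi')$, where $\xi'$ ends with this test. If the DFS finishes without testing the edge, the attempt is a dead end.
- If $z=b_j$ and $j<5$, the only child is $(\sigma,j+1,a_{j+1},\xi)$, with rate 1.
- If $z=b_5$ and $j=5$, all untested edges are sampled. This gives a *final state* $(\sigma,g)$ with rate $\Pr[g\mid\xi]$.

Thus the rate of a particular successful extension $\xi'$ is

$$\Pr[\xi'\mid\xi]\;h(z',b_j)/h(z,b_j).\tag{12}$$

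A final state is *accepted* if $\sigma$ is the canonical plan of $(t,g)$. Let $X$ be $W/M$ times the number of accepted particles. Let $R$ be the RRI set of a uniformly chosen accepted particle, or $\emptyset$ if there is none.

**Lemma 10.** *Given a 2-guide and $O(n^6)$ preprocessing, this sampler is $K$-efficient with $K=150{,}000$ and takes expected time $O(n^4m^2)$.*

*Proof.* The preprocessing lists all plans and builds their alias table.

By (12), the rates telescope, and every final state $s=(\sigma,g)$ has $\lambda(o,s)=M\omega_t\Pr[g]/W$. The edges declared live in segment $j$ form the DFS tree path from $a_j$ to $b_j$. Hence $(\sigma,g)$ occurs as at most one final state. It does occur if $\sigma$ is canonical and $\omega_t\Pr[g]>0$, because the segments are then tested in order. Summing over accepted states proves $\mathbb E[X\mathbf 1_{R=A}]=\mu(A)$.

Now fix a state $(\sigma,j,z,\xi)$ and a node $z'\ne z$. Consider its descendants in the same segment whose current node is $z'$. Their transcripts all end at the discovery of $z'$, and they are distinct because a transcript determines the tree path. So they describe disjoint events. Each event implies that $z$ reaches $z'$ through edges not tested in $\xi$. Therefore

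$$\sum_{\xi'}\Pr[\xi'\mid\xi]\le\rho(z,z').\tag{13}$$

The bound also holds for $z'=z$, where only the state itself contributes.

Apply (12) and (13) to each remaining segment. Each contributes a factor at most $\rho/h\le2$. Hence, from any state other than the root, the values of $\lambda$ to final states sum to at most $2^5$. From the root, the values of $\lambda$ to accepted states sum to $MZ/W$.

Each successful attempt discovers a new node, so a final state has at most $n+5$ ancestors other than the root. Lemma 3 and (11) give

$$\mathbb E[X^2\mathbf 1_{R=A}]=\frac{W^2}{M^2}\sum_{\substack{s\text{ accepted}\\ \text{with RRI set }A}}\ \sum_{s'\text{ accepted}}\mathbb E[C_sC_{s'}]\le\mu(A)\Big(Z+\frac{32(n+5)W}{M}\Big)\le KZ\mu(A).$$

For the running time, (12) and (13) bound the expected number of attempts along $(z,z')$ in segment $j$ of plan $\sigma$ by

$$\frac{MW_\sigma}{W}\,2^{j-1}\,\frac{\rho(a_j,z)\,p(z,z')\,h(z',b_j)}{h(a_j,b_j)}\le\frac{MW_\sigma}{W}\,2^{j+1}.$$

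The last step uses Harris's inequality in the form $\rho(a_j,z)p(z,z')\rho(z',b_j)\le\rho(a_j,b_j)$. So there are $O(Mm)$ particles in expectation. Each costs $O(m)$, including copying its transcript. □

### 4.5 Sample Size and Running Time

**Theorem 2.** *Consider HΔIM under IC or LT, with arbitrary edge probabilities and nonnegative triangle weights. Let $1\le k\le n$, $0<\epsilon<1-1/e$, and $0<\delta\le1/2$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $k$ seeds $S$ with $\Gamma(S)\ge(1-1/e-\epsilon)\mathrm{OPT}$.*

*(a) If $\mathrm{OPT}>0$, its expected number of weighted RRI sets is*

$$O\!\left(\frac{k\log(en/k)+\log(1/\delta)}{\epsilon^2}\cdot\frac Z{\mathrm{OPT}}\right),\qquad\text{where }\ \frac Z{\mathrm{OPT}}\le\min\left\{\frac{\Omega(G)}{\mathrm{OPT}},\frac nk\right\}.$$

*(b) In the unit-cost model, its total expected time is $O(n^4\epsilon^{-2}\log(n/\delta))$ under LT and $O(n^5m^2\epsilon^{-2}\log(n/\delta))$ under IC.*

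*Proof.* A *run* first computes a 2-guide with failure probability $\beta=\delta/(4n)$, by Lemma 7 under LT and by [6] under IC. Let $\mathcal E$ be the event that this step succeeds. On $\mathcal E$, we have $W=0$ exactly when $Z=0$, and in that case every seed set is optimal. If $W>0$, the run calls Algorithm 1 with parameter $\delta/4$ and the sampler of Lemma 9 or Lemma 10.

By Lemma 2, a run draws $O(n\epsilon^{-2}\log(n/\delta))$ samples. Greedy selection in round $i$ costs $O(n(M_i+k))$. Hence the time $T$ of a run satisfies $\mathbb E[T\mathbf 1_{\mathcal E}]\le\bar T$, where $\bar T$ is the bound in (b) with a suitable absolute constant.

A wrong guide could make a run slow or cause a division by zero. We therefore abort a run, and start an independent one, if it exceeds time $4\bar T$ or divides by zero. By Markov's inequality, a run is aborted with probability at most $1/4+\beta\le1/2$. The expected number of runs is at most 2, which proves (b).

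Each run returns a bad set with probability at most $\beta+\delta/(4n)$, so the overall failure probability is at most $\delta$.

On $\mathcal E$, Lemma 2 bounds the expected sample size of a run by (2). The complement of $\mathcal E$ adds at most $\beta\cdot O(Bn/(k\epsilon^2))=O(B/\epsilon^2)$. Summing over the runs and applying Lemma 1 proves (a). □

The output can serve as the lower-bound solution in the sandwich framework of [9].

## 5 RELATED WORK

### 5.1 Influence Maximization

Kempe et al. [13] established the greedy guarantee for IM, and Borgs et al. [3] introduced RIS. Algorithm 1 adapts the doubling schemes of Tang et al. [18, 19]. Hu et al. [9] introduced HΔIM and RRI sets and identified the empty intersection problem. Their pruning rules make an empty sample cheaper but do not make it less frequent.

Nguyen et al. [16] use importance sampling to skip single-node RR sets, which is a local condition on the first search step. Seddighin [17] and Zhang [21] obtain nearly linear time for conventional IM at every budget. By Theorem 1, such a bound for HΔIM would detect 4-cliques in cubic time. The known truly subquartic algorithms for that problem rely on fast matrix multiplication [15].

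### 5.2 Network Reliability and Rare Events

The closest techniques are those of Feng, Fu, and Guo [6] for two-terminal reliability. We take from them the decomposition by DFS tree paths, the use of pools whose masses follow reachability probabilities, and the use of correlation inequalities to control the error. Chen and Liu [4] approximate directed root-to-all reliability and the probability of an unpaired disjoint linkage, also for independent edges.

Splitting goes back to Kahn and Harris [11], and Grassberger [7] applied it to self-avoiding walks. Our plans follow the tree-graph bounds of Aizenman and Newman [2]. Division by the number of witnesses is the device of Karp, Luby, and Madras [12]. Learning guiding weights over a sequence of instances follows Jerrum, Sinclair, and Vigoda [10].

## 6 CONCLUSION

Weighted RRI sets with a constant relative second moment remove the unbounded factor from the sample size of HΔIM. They give a randomized polynomial-time $(1-1/e-\epsilon)$-approximation under both IC and LT. Under LT, the exponent 4 is optimal among combinatorial algorithms for $k\le n^{1-\gamma}$, assuming the combinatorial 4-clique conjecture. Under IC, a polynomial gap between our upper bound and Theorem 1 remains open.
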